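# Inductive Inference with Procrastination: Longer Counters Can Be Weaker

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ambainis, Freivalds and Smith bounded the mindchanges of learning machines by constructive pseudo-ordinals, ordered sets whose infinite descending chains cannot be generated algorithmically. We ask what a given pseudo-ordinal can identify in *all* of its systems of notations. We treat pseudo-ordinals in which every non-maximal element has a successor, with counters that descend along Kleene's ordering of notations. The resulting inference type depends on a single ordinal, the number of copies of $\omega^2$ in the well-ordered initial segment, and it strictly *decreases* as this ordinal grows. Together with the corresponding types for constructive ordinals, these types form a chain of order type $\omega_1^{CK}+1+(\omega_1^{CK})^*$.

## 1 Introduction

In Gold's model of inductive inference [Gol67], a machine may revise its conjecture any finite number of times. If the number of revisions is bounded by a constant, a larger constant allows more sets of functions to be learned [CS83]. The same holds for procrastinating machines, which count down a constructive ordinal [FS93]. Ambainis, Freivalds and Smith [AFS99] replaced the ordinal by a *constructive pseudo-ordinal*, an ordered set that has infinite descending chains and a system of notations in which no such chain is recursive.

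The power of a counter comes partly from its order and partly from its notations. Ambainis [Amb95] showed that the notations are irrelevant for ordinals below $\omega^2$ and relevant at $\omega^2$, and studied which ordinals have a weakest system. By [AFS99], every system for a pseudo-ordinal is stronger than the natural system for $\omega^2$, and identifies some set that no ordinal identifies. Sharma, Stephan and Ventsov [SSV97] compared the combined power of all linearly ordered counters with that of all partially ordered ones. These results do not distinguish one pseudo-ordinal from another.

In this paper we isolate the contribution of the order. Let $EX^\forall_A$ consist of the sets of functions that can be identified with counter $A$ in every system of notations for $A$. How does $EX^\forall_A$ depend on $A$?

Let $\gamma(A)$ be the largest ordinal $\gamma$ such that $\omega^2\cdot\gamma$ is an initial segment of $A$. For pseudo-ordinals in which every non-maximal element has an immediate successor, we prove that

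$$EX^\forall_B\subseteq EX^\forall_A\quad\text{if and only if}\quad\gamma(B)\ge\gamma(A).$$

Thus the part of the order that contains the descending chains has no influence, and the well-ordered part acts in the direction opposite to the hierarchies of [CS83, FS93]. The example constructed in [AFS99] gives the largest type, and placing another copy of $\omega^2$ below that example makes the type strictly smaller. Harrison's order [Har68], into which every countable linear order embeds, gives the smallest. The types of constructive ordinals lie below all of these and increase in the usual way.

The reason for the reversal is that a machine must keep its counter out of the well-ordered part for as long as it needs an unlimited supply of mindchanges. The longer that part is, the harder a system of notations can make it to recognize.

Several ingredients have earlier sources. Penalizing a choice of too small a number by a drop into the well-ordered part is the idea of [AFS99, Theorem 1]. Lemma 3 is a version of the classical connection between ranks of trees and the hyperarithmetical hierarchy [Rog67, AK00]. Lemma 6 is close in spirit to the construction of linear extensions without recursive descending chains in [Ros84]. Products of trees are used to make paths hard, while fixing an isomorphism type, in [CFT21].

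## 2 Preliminaries

### 2.1 Inductive inference of recursive functions

An inductive inference machine (IIM) reads the values $f(0),f(1),\dots$ and from time to time outputs a program. It *identifies* a set $U$ of recursive functions if, for each $f\in U$, its conjectures converge to a program for $f$. Replacing a conjecture by a different one is a *mindchange*.

We use standard recursion theory as in [Rog67]. A function $F$ *dominates* $F'$ if $F(x)\ge F'(x)$ for almost all $x$. Recall that the jump $Z'$ computes a function dominating all total $Z$-recursive functions. The least nonconstructive ordinal is $\omega_1^{CK}$. Products are written so that $\omega\cdot2=\omega+\omega$, a star reverses an order, and $\subset$ is proper inclusion.

### 2.2 Systems of notations

Every counter is a linearly ordered set with a maximal element. As a counter, an ordinal $\alpha$ means $\{\beta:\beta\le\alpha\}$.

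**Definition 1** [Kle38, AFS99] *A system of notations $S$ for $A$ is a map $v$ from a set of integers onto $A$, together with partial recursive functions that perform the following tasks for a notation $x$.*

1. *Decide whether $v(x)$ is the minimal element, a successor or a limit.*
2. *If $v(x)$ is a successor, produce a notation $p(x)$ for its predecessor.*
3. *If $v(x)$ is a limit, produce notations $x[0],x[1],\dots$ for an increasing sequence with supremum $v(x)$.*

The set $A$ is a *constructive pseudo-ordinal*, or just a pseudo-ordinal, if it is not well-ordered and has a system in which no recursive sequence of notations denotes an infinite descending chain. As in [AFS99], only systems with this property are admitted.

An element is *small* if the elements below it are well-ordered, and *large* otherwise. We identify small elements with ordinals and write $w(A)$ for the order type of the set of small elements. The *level* $\gamma(A)$ is the largest $\gamma$ with $\omega^2\cdot\gamma\le w(A)$.

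Call $A$ *discrete* if each non-maximal element has an immediate successor. For a linear order $L$ with least and greatest elements, and $b\in\mathbb N$, put

$$A(L,b)=\{(l,m)\in L\times\mathbb N: l<\max L\text{ or }m\le b\},$$

ordered lexicographically. Every discrete pseudo-ordinal has this form, with $L$ its set of non-successors. Indeed, the absence of recursive descending chains implies that it has a minimal element and that $p$ cannot be iterated forever. In this case $w(A)=\omega\cdot w(L)$. Ordinals also have the form $A(L,b)$. The example of [AFS99], up to the element called $\omega^2$ there, is $A(\omega+\omega^*,0)$.

### 2.3 Inductive inference with procrastination

Let $\prec$ be the least transitive relation on notations such that

$$p(x)\prec x,\qquad x[n]\prec x,\qquad x[n]\prec x[n+1].$$

These are the comparisons guaranteed by Definition 1. In Kleene's system $\mathcal O$ they generate the usual relation $<_{\mathcal O}$.

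An IIM *uses* $S$ if it starts with a notation for the maximal element in its counter and, on every input, replaces the counter $x$ at each mindchange by some $y\prec x$. The sets identified by such machines form $EX_S$.

**Definition 2** *$EX^\forall_A$ is the intersection of the types $EX_S$ over all systems $S$ for $A$.*

The definition in [AFS99] asks for an algorithmic replacement by a smaller element, without specifying how the decrease is verified. The machines constructed there descend along $\prec$, and Lemma 5 there uses an effective list of the admissible machines. This is why we adopt $\prec$. One could instead allow any notation that happens to denote a smaller element. We call such machines *liberal*. Our separation result, Theorem 3, also holds for liberal machines. We do not know whether the inclusion in Theorem 2 does.

### 2.4 Ranks of trees

A *tree* is a possibly empty set of finite strings of natural numbers that is closed under initial segments. A *path* is always infinite. We write $\varepsilon$ for the empty string and $T/\sigma=\{\tau:\sigma\tau\in T\}$. The *rank* $\mathrm{rk}_T$ is the unique function $R$ such that

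$$R(\sigma)=0\quad(\sigma\notin T),\qquad R(\sigma)=\sup_n\,(R(\sigma n)+1)\quad(\sigma\in T).\tag{1}$$

Its values are ordinals or $\infty$, where $\infty=\infty+1$ exceeds every ordinal. A string has rank $\infty$ exactly when it lies on a path. Put $\mathrm{rk}(T)=\mathrm{rk}_T(\varepsilon)$.

The ordinal values of $\mathrm{rk}_T$ form an initial segment of the ordinals. Its order type is the *height* $h(T)$. If $T$ is recursively enumerable, then $h(T)\le\omega_1^{CK}$. Every constructive ordinal is the rank of a recursive tree, and the ranks of well-founded primitive recursive trees are unbounded in $\omega_1^{CK}$.

A tree is *monotone* if it is recursive and $\mathrm{rk}_T(\sigma n)$ is nondecreasing in $n$ for every $\sigma$.

**Lemma 1** *Let $T_0,T_1,\dots$ be uniformly recursive monotone trees of height at most $\kappa$. The following constructions are effective and give monotone trees.*

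1. *$T_0\cap T_1$ and $T_0\cup T_1$. Their rank functions are $\min(\mathrm{rk}_{T_0},\mathrm{rk}_{T_1})$ and $\max(\mathrm{rk}_{T_0},\mathrm{rk}_{T_1})$.*
2. *A tree of height at most $\kappa+1$ that has a path if and only if some $T_n$ does.*
3. *If $\kappa$ is a limit, a tree of height at most $\kappa$ that has a path if and only if every $T_n$ does.*
4. *For any recursive tree $T$, a tree $T^+$ with $\mathrm{rk}(T^+)=\mathrm{rk}(T)$.*

**Proof.** Part 1 follows from (1), since finite minima and maxima commute with suprema of nondecreasing sequences. For part 2, take $\{\varepsilon\}\cup\{n\sigma:\sigma\in T_0\cup\dots\cup T_n\}$.

For part 3, let $P_n$ consist of all strings shorter than $n$ and all $\sigma\tau$ with $|\sigma|=n$ and $\tau\in T_n$. This tree is monotone and has height at most $\kappa$. The tree $\bigcap_nP_n$ is recursive. For fixed $\sigma$, the sequences $i\mapsto\mathrm{rk}_{P_n}(\sigma i)$ are nondecreasing, and are constant when $n>|\sigma|$. Hence $\min_n\mathrm{rk}_{P_n}$ satisfies (1) for the intersection, which is the required tree.

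For part 4, write $\tau\le\sigma$ if the strings have equal length and each entry of $\tau$ is at most the corresponding entry of $\sigma$. Let $T^+=\{\sigma:\tau\le\sigma\text{ for some }\tau\in T\}$. The function $\max_{\tau\le\sigma}\mathrm{rk}_T(\tau)$ satisfies (1) for $T^+$. $\square$

Let $S$ be a system for a pseudo-ordinal $A$, and fix a notation $t$ for its maximum. Let $x^-$ be the result of applying $p$ to $x$ until a non-successor is reached. Put $a_\varepsilon=t^-$, and put $a_{\sigma n}=(a_\sigma[n])^-$ whenever $a_\sigma$ denotes a limit. Define

$$K_S=\{\sigma:a_\sigma\text{ is defined and denotes a limit}\}.$$

**Lemma 2** *The tree $K_S$ is monotone, has a path, and has no recursive path. Moreover, $h(K_S)<\omega\cdot\gamma(A)+\omega$ and $\omega^2\le w(A)\le\omega_1^{CK}$.*

**Proof.** Put $R(\sigma)=\xi$ if $a_\sigma$ denotes the small element $\omega\cdot\xi$. Put $R(\sigma)=\infty$ if it denotes a large element, and $R(\sigma)=0$ if it is undefined. By Definition 1, $R$ satisfies (1) and $R(\sigma n)$ is nondecreasing in $n$. Also $R(\varepsilon)=\infty$. A recursive path would give a recursive descending chain. The bound on the height follows from $w(A)<\omega^2\cdot\gamma(A)+\omega^2$.

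If $h(K_S)$ were a finite number $k$, having infinite rank would be the recursively enumerable property of having rank at least $k$. We could then compute a path. Hence $h(K_S)\ge\omega$, and so $w(A)\ge\omega^2$. Finally, the notations of small elements form a system for ordinals, so every small element is constructive. $\square$

## 3 Main results

We first determine the discrete pseudo-ordinals, which shows that every level from $1$ to $\omega_1^{CK}$ occurs. Next we prove that raising the level can only shrink $EX^\forall_A$, and that it always does. Finally, we compare these types with those of constructive ordinals and of individual systems.

**Theorem 1** *Let $L$ be a countable linear order with least and greatest elements that is not well-ordered. Then $A(L,b)$ is a constructive pseudo-ordinal if and only if $\omega\le w(L)\le\omega_1^{CK}$.*

**Proof.** Necessity follows from Lemma 2. For sufficiency, we build a tree whose paths grow quickly, adjust its height, and label it with elements of $L$. We state each step in the generality needed later.

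Call a predicate $P$ *$\kappa$-testable* if there are uniformly recursive monotone trees $T_x$ of height at most $\kappa$ such that $P(x)$ holds exactly when $T_x$ has a path. Recursive predicates are $1$-testable, using the full tree and the empty tree. Lemma 1 gives three effective rules:

- Finite conjunctions and disjunctions preserve $\kappa$.
- An existential number quantifier changes $\kappa$ to $\kappa+1$.
- A universal number quantifier preserves $\kappa$ if $\kappa$ is a limit.

Let $E_0,E_1,\dots$ be a standard list of the recursively enumerable trees, and define

$$X_\beta=\{(e,\sigma):\mathrm{rk}_{E_e}(\sigma)\ge\beta\},\qquad Y_\gamma=X_{\omega\cdot\gamma}.$$

For $\gamma\ge1$ we have $\emptyset'\le_TY_\gamma$: consider a tree that is full if a given computation halts and empty otherwise.

**Lemma 3** *For constructive $\beta$, the set $X_\beta$ is $(\beta+1)$-testable and its complement is $(\beta+\omega)$-testable. If $\beta$ is a limit, these bounds improve to $\beta$ and $\beta+1$, respectively. The trees are obtained effectively from a notation for $\beta$ in $\mathcal O$.*

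**Proof.** We use effective transfinite recursion. The set $X_0$ is recursive.

We have $(e,\sigma)\in X_{\beta+1}$ exactly when, for some $n$ and $s$, the string $\sigma$ enters $E_e$ within $s$ steps and $(e,\sigma n)\in X_\beta$. This is $(\beta+2)$-testable. Its negation is universally quantified and remains $(\beta+\omega)$-testable.

If $\beta$ is the limit of an increasing sequence $\beta_n$, then $X_\beta=\bigcap_nX_{\beta_n}$. Since $\beta_n+\omega\le\beta$, the sets $X_{\beta_n}$ and their complements are uniformly $\beta$-testable. Apply the two quantifier rules. $\square$

For a function $g$ from strings to numbers, call $\tau$ *$g$-fast* if $n\ge g(\sigma)$ whenever $\sigma n$ is an initial segment of $\tau$.

**Lemma 4** *Let $1\le\gamma<\omega_1^{CK}$ and let $g$ be $Y_\gamma$-recursive. There is a monotone tree $H$ with a path such that $h(H)\le\omega\cdot\gamma$ and every string of infinite rank in $H$ is $g$-fast.*

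**Proof.** Let $\theta=\omega\cdot\gamma$, and let $\theta_s$ be an effective increasing sequence with limit $\theta$. Run the program for $g(\sigma)$ for $s$ steps with oracle $X_{\theta_s}$. Let $g_s(\sigma)$ be its output, or $0$ if there is none. The oracles converge pointwise to $Y_\gamma$, so $g_s(\sigma)$ converges to $g(\sigma)$. Thus $g^*(\sigma)=\max_sg_s(\sigma)$ is finite and at least $g(\sigma)$.

The statement $n\ge g_s(\sigma)$ is a finite Boolean combination of questions to $X_{\theta_s}$. By Lemma 3 it is $\theta$-testable, uniformly in $s$. Hence $n\ge g^*(\sigma)$ is $\theta$-testable, say by trees $T_{\sigma n}$. Taking finite unions, we may assume that $\mathrm{rk}(T_{\sigma n})$ is nondecreasing in $n$.

Put $\tau$ into $H$ if $\rho\in T_{\sigma n}$ for every decomposition $\tau=\sigma n\rho$. Let $R(\tau)$ be the minimum of $\mathrm{rk}_{T_{\sigma n}}(\rho)$ over these decompositions, with $R(\varepsilon)=\infty$. In the minimum defining $R(\tau i)$, every term is nondecreasing in $i$. The one new term, $\mathrm{rk}(T_{\tau i})$, is $\infty$ for large $i$. Therefore $R$ satisfies (1), and $R=\mathrm{rk}_H$. All the required properties follow from this formula. $\square$

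Call a tree $K$ *rich* if, for every $\xi<h(K)$ and every $N$, there are $\sigma\in K$ and $n\ge N$ with $\mathrm{rk}_K(\sigma n)=\xi$. For monotone $K$ this condition is automatic when $\xi+1<h(K)$, because almost all children of a string of rank $\xi+1$ have rank $\xi$.

**Lemma 5** *Let $\omega\le\kappa\le\omega_1^{CK}$. Every monotone tree $K$ with a path and with $h(K)\le\kappa$ contains a rich monotone tree $K'$ with a path and with $h(K')=\kappa$.*

**Proof.** We need uniformly recursive monotone trees $H_n$ of height at most $\kappa$ such that, for each $\xi<\kappa$, infinitely many $n$ satisfy $\xi\le\mathrm{rk}(H_n)<\kappa$. Lemma 1(4) supplies them.

- If $\kappa=\xi+1$, repeat one tree of rank $\xi$.
- If $\kappa$ is a constructive limit, take $H_n=H/(n)$ for a monotone $H$ of rank $\kappa$.
- If $\kappa=\omega_1^{CK}$, list $T^+$ infinitely often for each primitive recursive tree $T$.

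Let $K'$ agree with $K$ on strings of length at most $1$, and put

$$K'/(n,i)=K/(n,i)\ \cap\ \bigl(H_n\cup K/(n,i-n-1)\bigr).$$

A string with a negative entry is treated as lying outside $K$. The rank of $(n,i)$ in $K'$ is nondecreasing in $i$ and lies between $\mathrm{rk}_K(n,i-n-1)$ and $\mathrm{rk}_K(n,i)$. Consequently $(n)$ has the same rank in both trees. Thus $K'$ is monotone and has a path, and $h(K')\le\kappa$ by Lemma 1(1).

For almost all $n$ there is a least $i_n$ with $\mathrm{rk}_K(n,i_n)=\infty$. Then

$$\mathrm{rk}_{K'}(n,i_n+n)=\max\bigl(\mathrm{rk}(H_n),\ \mathrm{rk}_K(n,i_n-1)\bigr).$$

This is an ordinal whenever $\mathrm{rk}(H_n)$ is, so $h(K')=\kappa$. If $\kappa=\xi+1$, the displayed rank is $\xi$, which proves richness in the only case that needs checking. $\square$

Given a monotone tree $K$ and a number $b$, consider the following *standard notations*:

$$(\varepsilon,m)\ \text{ for }m\le b,\qquad(\sigma n,m)\ \text{ for }\sigma\in K,\ m\le n.$$

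A notation $(\sigma,m+1)$ is declared a successor, with predecessor $(\sigma,m)$. A notation $(\sigma,0)$ is declared minimal if $\sigma\notin K$. Otherwise it is declared a limit, with

$$(\sigma,0)[n]=(\sigma n,n).$$

**Lemma 6** *Let $L$ be as in Theorem 1 and let $Z$ be an oracle. Suppose that $K$ is rich and monotone, has height $w(L)$, and has a path but no $Z$-recursive path. Then the standard notations can be made into a system $S(K)$ for $A(L,b)$ in which no $Z$-recursive sequence denotes an infinite descending chain.*

**Proof.** We assign labels $\ell(\sigma)\in L$ and set $v(\sigma,m)=(\ell(\sigma),m)$. A string of ordinal rank is labelled by its rank. Let $I$ be the set of strings of infinite rank. These will receive large labels, beginning with $\ell(\varepsilon)=\max L$. Note that $L$ has no least large element.

For $\sigma\in I$, the children in $I$ are all the $\sigma n$ from some $n$ on. To *expand* a labelled $\sigma\in I$ is to label these children by a nondecreasing sequence of large elements below $\ell(\sigma)$, so that every $l<\ell(\sigma)$ is at most some term. This is possible because $L$ is countable. We may prescribe that any finite number of initial terms equal a given large element below $\ell(\sigma)$.

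Once every member of $I$ is expanded, the values $(\ell(\sigma n),n)$ increase to $(\ell(\sigma),0)$ for each $\sigma\in K$. So conditions 1–3 of Definition 1 hold.

Expand the root. Then meet the following countably many requirements one at a time, noneffectively, with finitely many expansions for each.

*1. A given $\sigma\in I$ is expanded.* Expand its unexpanded initial segments in order.

*2. A given large $l<\max L$ labels some $\sigma n$ with $n\ge N$.* If $l$ immediately precedes $\max L$, almost all children of the root have label $l$. Otherwise almost all have labels above $l$. Choose one of these that is unexpanded, and give sufficiently many of its first children in $I$ the label $l$. Together with richness, these requirements make $v$ onto.

*3. A given $Z$-recursive sequence $x_0,x_1,\dots$ of notations does not denote a descending chain.* An infinite descending chain contains no small element and only finitely many notations $(\varepsilon,m)$. Passing to a tail, it suffices to treat sequences

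$$x_i=(\pi_in_i,m_i),\qquad\pi_in_i\in I.$$

If one string $\pi$ occurs as $\pi_i$ infinitely often, nothing needs to be done, because the values $(\ell(\pi n),m)$ will form a well-ordered set.

Otherwise, all $\pi_i$ from some index on are still unexpanded. Among these there is a $\pi_i$ that is not an initial segment of $\pi_{i+1}$, since their union would otherwise be a $Z$-recursive path. Expand all remaining initial segments of $\pi_{i+1}$, including itself. This determines $v(x_{i+1})$ and leaves $\pi_i$ unexpanded. Expand the remaining proper initial segments of $\pi_i$. Finally expand $\pi_i$, giving $\pi_in_i$ a large label below both $\ell(\pi_i)$ and $\ell(\pi_{i+1}n_{i+1})$. Then $v(x_i)<v(x_{i+1})$. $\square$

To finish the proof of Theorem 1, take a $\emptyset'$-recursive function $u$ dominating all recursive functions. Apply Lemma 4 with $\gamma=1$ and $g(\sigma)=u(|\sigma|)$. Every path of the resulting tree is pointwise at least $u$, so none is recursive. Now apply Lemma 5 with $\kappa=w(L)$ and Lemma 6 with $Z=\emptyset$. $\square$

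In particular, $\omega^2\cdot\gamma+\omega\cdot\omega^*+1$ is a pseudo-ordinal of level $\gamma$ whenever $1\le\gamma\le\omega_1^{CK}$. Harrison's order with a maximum added, $\omega_1^{CK}\cdot(1+\mathbb Q)+1$, has level $\omega_1^{CK}$.

Every notation of $S(K)$ can be reached from $(\varepsilon,b)$ by descending along $\prec$. Thus the weak systems constructed below do not work by making part of the order inaccessible.

**Theorem 2** *Let $A$ and $B$ be pseudo-ordinals, with $B$ discrete and $\gamma(A)\le\gamma(B)$. For every system $S$ for $A$ there is a system $S'$ for $B$ with $EX_{S'}\subseteq EX_S$. Consequently,*

$$EX^\forall_B\subseteq EX^\forall_A.$$

**Proof.** Choose $N$ such that $(N)$ has infinite rank in $K_S$.

**Lemma 7** *If a system $S'$ consists of the standard notations of a monotone tree $K'\subseteq K_S/(N)$, then $EX_{S'}\subseteq EX_S$.*

**Proof.** For a standard notation $(\sigma,m)$, write the nonempty string $N\sigma$ as $\pi n$. Then $\pi\in K_S$, and we can compute

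$$F(\sigma,m)=a_\pi[n+m].$$

The three generating comparisons of $S'$ are mapped to

$$a_\pi[n+m]\prec a_\pi[n+m+1],$$
$$a_{N\sigma}[2k]\prec a_{N\sigma}\preceq a_\pi[n],$$
$$a_{N\sigma}[2k]\prec a_{N\sigma}[2k+2].$$

Hence $F$ preserves $\prec$. All its values are $\prec t$. We simulate a machine using $S'$ by starting with $t$, copying its conjectures, and applying $F$ to each new counter. $\square$

**Lemma 8** *For every monotone tree $K$ with a path there is a function $g$ such that all $g$-fast strings have infinite rank in $K$. If $1\le\gamma<\omega_1^{CK}$ and $h(K)<\omega\cdot\gamma+\omega$, then $g$ can be chosen $Y_\gamma$-recursive.*

**Proof.** Define $g(\sigma)$ by recursion on $|\sigma|$. Its earlier values decide whether $\sigma$ is $g$-fast. If it is not, put $g(\sigma)=0$. If it is, then $\sigma$ has infinite rank by induction. Let $g(\sigma)$ be some $n$ for which $\sigma n$ has infinite rank. Monotonicity maintains the induction.

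Suppose $h(K)\le\omega\cdot\gamma+k$. A string has infinite rank exactly when some extension by $k$ entries has rank at least $\omega\cdot\gamma$. This property is recursively enumerable in $Y_\gamma$, so $n$ can be found with that oracle. $\square$

Write $B=A(L,b)$, $\gamma=\gamma(A)$ and $K=K_S/(N)$. We have $\omega\cdot\gamma\le w(L)$.

If $\gamma<\omega_1^{CK}$, Lemmas 2 and 8 give a $Y_\gamma$-recursive $g$ for $K$. Take $H$ for this $g$ from Lemma 4, and put $K_1=K\cap H$. A string of infinite rank in $H$ also has infinite rank in $K$, and hence in $K_1$. Every other string has rank below $\omega\cdot\gamma$ in $K_1$. If $\gamma=\omega_1^{CK}$, put $K_1=K$.

In either case $K_1$ is monotone, has a path, and has height at most $w(L)$. Lemma 5 gives a rich $K'\subseteq K_1$ with a path and of height $w(L)$. It has no recursive path, since $K$ has none. Lemma 6 makes it into a system $S'$ for $B$, and Lemma 7 applies. $\square$

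Next we show that each increase of the level loses something.

**Theorem 3** *For every $\gamma$ with $1\le\gamma<\omega_1^{CK}$ there is a set $U$ of recursive functions such that, for every discrete pseudo-ordinal $A$,*

$$U\in EX^\forall_A\quad\text{if and only if}\quad\gamma(A)\le\gamma.$$

*The same equivalence holds for liberal machines.*

**Proof.** For a function $G:\mathbb N\to\mathbb N$, let $V_G$ consist of the characteristic functions of the finite sets $\{x_1<\dots<x_k\}$, $k\ge0$, such that

$$x_{j+1}\ge G(x_j)\qquad(1\le j<k).$$

**Lemma 9** *Let $S$ be a system for any pseudo-ordinal, and let $g$ be given by Lemma 8 for $K_S$. Let $\hat g(x)$ be the maximum of $g$ on strings whose length and entries are at most $x$. If $G$ dominates $\hat g$, then $V_G\in EX_S$.*

**Proof.** Suppose $G(x)\ge\hat g(x)$ for $x\ge c$. Put $N=g(\varepsilon)$ and $d=c+N+2$.

The machine first conjectures the zero function. Whenever it reads a $1$, it conjectures the input seen so far followed by zeros. Let $x_1<x_2<\dots$ be the positions of these ones. For its first $d$ mindchanges it uses the counters

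$$a_\varepsilon[N+d-1]\succ\dots\succ a_\varepsilon[N].$$

It then sets $\sigma=(N)$. At $x_j$, for $j>d$, it takes the counter $a_\sigma[x_j]$ and appends $x_j$ to $\sigma$. If $\sigma$ ever leaves $K_S$, it makes no further mindchanges. This machine uses $S$ on every input.

Suppose the input belongs to $V_G$. When the machine reaches $x_j$ with $j>d$, the length and entries of $\sigma$ are at most $x_{j-1}$, and $x_{j-1}\ge d-1\ge c$. Therefore

$$x_j\ge G(x_{j-1})\ge\hat g(x_{j-1})\ge g(\sigma).$$

So $\sigma$ remains $g$-fast and never leaves $K_S$. The last conjecture is correct. $\square$

**Lemma 10** *If a liberal machine identifies $V_G$, then some $G$-recursive sequence of its counter values denotes an infinite descending chain.*

**Proof.** We force mindchanges as in [AFS99, Theorem 3]. Let $\tau_0$ be a string of zeros on which the machine has made a conjecture. Suppose that $\tau_i0^\infty$ and $\tau_i10^\infty$ both belong to $V_G$. The conjecture on $\tau_i$ is wrong for at least one of them. Search both for an initial segment extending $\tau_i$ on which the conjecture differs. If that segment has its last $1$ at position $x$, append zeros until its length is at least $G(x)$. Call the result $\tau_{i+1}$. The counters on $\tau_0,\tau_1,\dots$ form the required sequence. $\square$

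Write $Y=Y_\gamma$ and $\theta=\omega\cdot\gamma$. Take a $Y'$-recursive $G$ that dominates all $Y$-recursive functions, and put $U=V_G$. If $\gamma(A)\le\gamma$, Lemmas 2, 8 and 9 give $U\in EX^\forall_A$.

For the converse, we first show that

$$Y''\le_TY_{\gamma+1}.\tag{2}$$

By Lemma 3, both $Y$ and its complement are $(\theta+1)$-testable. A $\Sigma^0_1(Y)$ statement asserts the existence of a halting computation whose finitely many oracle answers are correct. It is therefore $(\theta+2)$-testable. Hence every $\Pi^0_2(Y)$ predicate is $(\theta+\omega)$-testable. A tree of height at most $\theta+\omega$ has a path exactly when its rank is at least $\theta+\omega$. Since $Y_{\gamma+1}$ decides this, (2) follows.

Now let $A=A(L,b)$ have level greater than $\gamma$, so that $w(L)\ge\theta+\omega$. By (2), some $Y_{\gamma+1}$-recursive $u$ dominates all $Y'$-recursive functions. Apply Lemma 4 at level $\gamma+1$ with $g(\sigma)=u(|\sigma|)$. The resulting tree has a path, has no $Y'$-recursive path, and has height at most $w(L)$. Lemmas 5 and 6, with $Z=Y'$, give a system for $A$ with no $Y'$-recursive descending chain. By Lemma 10, not even a liberal machine identifies $U$ in this system. $\square$

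Theorems 2 and 3 give the classification announced in the introduction.

**Corollary 1** *For discrete constructive pseudo-ordinals $A$ and $B$,*

$$EX^\forall_B\subseteq EX^\forall_A\quad\text{if and only if}\quad\gamma(B)\ge\gamma(A).$$

The set that separates a pseudo-ordinal from the ordinals in [AFS99, Theorem 2] depends on the system. One set suffices for all systems.

**Corollary 2** *Some set of recursive functions belongs to $EX^\forall_A$ for every pseudo-ordinal $A$ and is not identifiable with any ordinal counter.*

**Proof.** There are only countably many trees $K_S$, as they are recursive. Choose one $\hat g$ for each, and let $G$ dominate all of them. Apply Lemmas 9 and 10 to $V_G$. $\square$

We now place the constructive ordinals in the same picture.

**Theorem 4** *If $\alpha<\beta$ are constructive ordinals and $A$ is a pseudo-ordinal, then*

$$EX^\forall_\alpha\subset EX^\forall_\beta\subset EX^\forall_A.$$

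*Consequently, the types $EX^\forall$ of constructive ordinals and discrete pseudo-ordinals form a chain under inclusion, of order type $\omega_1^{CK}+1+(\omega_1^{CK})^*$.*

**Proof.** Let $S$ be a system for $A$, and write $\beta=\omega\cdot\xi+b$. Choose $(N)$ of infinite rank in $K_S$ and a monotone tree $H$ of rank $\xi$. The tree $K=H\cap(K_S/(N))$ is monotone and has rank $\xi$. Its standard notations form a system for $\beta$ under $v(\sigma,m)=\omega\cdot\mathrm{rk}_K(\sigma)+m$. This map is onto by the observation before Lemma 5. Lemma 7 gives $EX^\forall_\beta\subseteq EX^\forall_A$, and Corollary 2 makes the inclusion proper.

In a system for an ordinal, say that $y$ is *derived* from $x$ if it is obtained by applying operations $p$ and $[n]$. This can be verified by a finite search. By transfinite induction, every ordinal below $v(x)$ has a notation derived from $x$. Given a system for $\beta$, derive a notation for $\alpha$ from a notation for $\beta$. Together with the notations derived from it, it forms a system for $\alpha$ whose descents are descents of the given system. Thus $EX^\forall_\alpha\subseteq EX^\forall_\beta$.

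For strictness, we adapt the hierarchy argument of [FS93] by writing counter values into the functions. Let $D$ consist of the finite sequences

$$d=((\beta_1,n_1),\dots,(\beta_k,n_k)),\qquad\beta>\beta_1>\dots>\beta_k,\quad n_j\in\mathbb N.$$

Put $o(d)=\beta_k$ and $o(\varepsilon)=\beta$. List $D$ as $d_0=\varepsilon,d_1,\dots$, with each sequence after its proper initial segments.

Our machines will use only a starting notation and the programs of Definition 1. It therefore suffices to treat countably many systems $S_0,S_1,\dots$ for $\beta$. In each $S_i$, choose notations $c_i(d)$ for $o(d)$ so that $c_i(d')$ is derived from $c_i(d)$ whenever $d'$ extends $d$. Define

$$f_d(m)=\begin{cases}1+\langle c_0(d_m),\dots,c_m(d_m)\rangle&\text{if }m>0\text{ and }d_m\text{ is an initial segment of }d,\\0&\text{otherwise.}\end{cases}$$

These functions have finite support. Let $U=\{f_d:d\in D\}$.

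The machine for $S_i$ starts with counter $c_i(\varepsilon)$ and conjectures the zero function. It processes the nonzero positions $m$ in order. It reads $c_i(d_m)$ from the input if $m\ge i$, and from a finite table otherwise. Once it has verified that this notation is properly derived from its counter, it adopts the notation and conjectures the input through $m$ followed by zeros. The verification makes it admissible on all inputs. Hence $U\in EX^\forall_\beta$.

Suppose that a machine with an ordinal counter identifies $U$. We show by induction on $o(d)$ that its counter is at least $o(d)$ whenever it has read all nonzero values of $f_d$ and holds a correct conjecture. Given $\zeta<o(d)$, extend $d$ by a pair $(\zeta,n)$ to obtain a sequence $d_m$ with $m$ beyond the input read so far. On $f_{d_m}$ the machine must change its mind. By induction its counter is at least $\zeta$ afterwards, so it was greater than $\zeta$ before. This proves the claim. Taking $d=\varepsilon$ shows that the counter starts at $\beta$ or above, so $U\notin EX^\forall_\alpha$.

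The order type of the chain now follows from Theorem 1 and Corollary 1. $\square$

Our last theorem determines the Turing degrees that compute a function $G$ with $V_G\in EX^\forall_A$. For finite $\gamma$ the oracle $Y_\gamma$ has the degree of $\emptyset^{(2\gamma)}$. Indeed, $Y_1$ is $\Pi^0_2$ and all $\Pi^0_2$ predicates are $\omega$-testable, while $Y_{\gamma+1}$ is $\Pi^0_2(Y_\gamma)$ and satisfies (2). Each additional copy of $\omega^2$ therefore costs two jumps.

**Theorem 5** *Let $A$ be a discrete pseudo-ordinal of level $\gamma<\omega_1^{CK}$.*

1. *An oracle computes some $G$ with $V_G\in EX^\forall_A$ if and only if it computes a function dominating all $Y_\gamma$-recursive functions.*
2. *$EX^\forall_A\subset EX_S$ for every system $S$ for $A$. Thus $A$ has no weakest system of notations.*

**Proof.** If $G$ dominates all $Y_\gamma$-recursive functions, then $V_G\in EX^\forall_A$ by Lemmas 2, 8 and 9.

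Conversely, suppose $V_G\in EX^\forall_A$, and let $u$ be $Y_\gamma$-recursive. Lemmas 4–6 give a system $S(K)$ for $A$ such that all paths of $K$ are pointwise at least $u$. Here we first increase $u$, if necessary, so that it dominates all recursive functions. Apply the procedure of Lemma 10 to a machine that uses $S(K)$ and identifies $V_G$.

Each descent from $(\sigma,m)$ to $(\tau,k)$ in a standard system has one of the following forms:

- $\tau=\sigma$ and $k<m$;
- $\tau$ properly extends $\sigma$;
- $\sigma=\pi n$, and $\tau$ begins with $\pi n'$ for some $n'<n$.

This holds because the list describes a transitive relation containing the three generating comparisons. The relation is decidable and does not depend on $K$.

Along any sequence of such descents, an entry that is not the last entry of its string never changes again. The length never decreases, and it can stay constant only finitely long. The permanent entries of an infinite sequence of counters therefore form a path through $K$. So $G$ computes a function pointwise at least $u$. Taking for $u$ the settling time of $\emptyset'$, we get $\emptyset'\le_TG$.

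Define $\Psi(e,j)$ by running the procedure of Lemma 10 on the $e$-th partial recursive machine until the counter string has length at least $j+2$, and returning its entry in position $j$. Return $0$ if a required computation or search diverges, or if a counter change is not of a listed form. The oracle $\emptyset'$ detects divergence, and the length cannot remain bounded forever. Thus $\Psi$ is total and $G$-recursive. For every $Y_\gamma$-recursive $u$, some $e$ satisfies $\Psi(e,j)\ge u(j)$ for all $j$. Therefore $j\mapsto\max_{e\le j}\Psi(e,j)$ dominates all such $u$. This proves part 1.

For part 2, Lemmas 2, 8 and 9 give a $Y_\gamma$-recursive $\hat g$ with $V_{\hat g}\in EX_S$. No $Y_\gamma$-recursive function dominates all $Y_\gamma$-recursive functions, so $V_{\hat g}\notin EX^\forall_A$ by part 1. $\square$
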